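# Minima Selection by Heavy-Tailed SGD in Overparameterized Models: A Schatten Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Rhee proposed to train neural networks by multiplying the minibatch noise by a Pareto variable and clipping the resulting step. Their theory requires noise that never degenerates. At the interpolating minima of an overparameterized model, however, the noise of their algorithm vanishes. We find the mechanism that selects among such minima. For tail index $\alpha\in(1,2)$, stability is governed by the entrywise $\alpha$-th powers of a propagator built from the tangent kernel. For kernels with generic eigenvectors this gives a Schatten law: up to logarithms, the algorithm rejects a minimum when $\eta(\sum_j\lambda_j^q)^{1/q}$ is large. Here $\eta$ is the step size, the $\lambda_j$ are the Hessian eigenvalues, and $q=2-2/\alpha<1$. Heavier tails therefore move the relevant notion of sharpness from the trace toward the rank. Nearly orthogonal sample gradients are an exception, and we give a modified injection for which the law holds for every model and dataset. For a deep diagonal network we deduce a sharp overparameterization threshold below which all stable minima generalize. For every $\alpha<2$, this includes a range in which finite-variance SGD accepts a minimum that has learned nothing.

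## 1 Introduction

An overparameterized model has many parameter vectors that fit the training set exactly, and their test errors can differ greatly. The training algorithm decides which one is returned. Wang and Rhee [1], building on [2], proposed to steer this choice with heavy tails. Their recursion is

$$X_{t+1}=X_t-\varphi_b\big(\eta\, g(X_t)\big),\tag{1.1}$$

where $\varphi_b$ is the projection onto the ball of radius $b$ and $g$ is the *tail-inflated* gradient

$$g=g_{\mathcal B'}+Z\,(g_{\mathcal B}-\nabla f).\tag{TI}$$

Here $g_{\mathcal B}$ and $g_{\mathcal B'}$ are minibatch gradients of the loss $f$, and $Z$ is Pareto with index $\alpha$. In their experiments this lowers the sharpness of the solution and raises the test accuracy. Their explanation is a metastability theorem. With isolated minima, nondegenerate noise and an irreducibility condition, the iterates concentrate on the widest basins as $\eta\downarrow0$.

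That theorem does not apply to (TI) when the model interpolates. The minima then form manifolds, and every sample gradient vanishes on them, so there is nothing left to inflate. Moreover, the width of a basin does not determine the curvature at its bottom. It has thus remained unclear which minima (TI) prefers in this regime, and how the answer depends on $\alpha$.

We show that heavy tails impose their own notion of sharpness. Put $q=2-2/\alpha$. Up to logarithms, and under the hypotheses stated in Section 3, the comparison is as follows.

| Method | Quantity that decides stability |
|---|---|
| Gradient descent | $\eta\max_j\lambda_j$ |
| Small-batch SGD with finite variance | $\eta\sum_j\lambda_j$ |
| SGD with tail index $\alpha\in(1,2)$ (this paper) | $\eta\big(\sum_j\lambda_j^{q}\big)^{1/q}$ |

Our contributions are of two kinds.

- **Characterization of the selected minima.** Theorem 3.1 gives criteria for the nonlinear clipped recursion (TI) to converge near a minimum, and to leave it almost surely. The criteria hold at a fixed step size, with constants independent of the model and the data. For rotation-invariant kernels with any spectrum, they match up to logarithms (Theorem 3.2). The critical step size can be smaller than that of plain SGD by a power of the sample size.

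- **Control of the selection.** Tail inflation does not detect minima at which each sample is fitted by its own parameters. Scaling the injected noise by the total loss repairs this, and the Schatten law then holds for every model and dataset (Theorem 3.4). This leads to a generalization guarantee that fails for finite-variance multipliers (Theorem 4.1).

### 1.1 Overview of the Paper

The exponent $q$ can be guessed quickly. Suppose the Hessian has $j$ nonzero eigenvalues, all equal to $\lambda$. A gradient step lowers the logarithm of the error by about $\eta\lambda$. The noise has relative size $Z\eta\lambda\sqrt j$ and is nearly orthogonal to the error. On average it raises the logarithm by about $(\eta\lambda\sqrt j)^2$ if $Z$ has finite variance, but by about $(\eta\lambda\sqrt j)^\alpha$ if $Z$ is Pareto. The two effects balance at $\eta\lambda j\approx1$ and at $\eta\lambda j^{1/q}\approx1$, respectively.

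For (TI) in an overparameterized model, this guess can be wrong. The residual is an arbitrary vector in $\mathbb R^n$ and may concentrate on a few samples. The noise can then be parallel to the error, and parallel noise is stabilizing. For the same reason, growth of moments does not imply almost-sure instability.

Our proof follows a chain of *resonances*. A step on one sample leaves small residuals on many others. If the sum of their $\alpha$-th powers over time is large, one of them is likely to meet a multiplier big enough to produce a larger step than the first. A Bessel-type inequality shows that the intervening noise rarely cancels these residuals. Since the iterates are affine in each multiplier, we can then discard everything except the new step at a bounded logarithmic cost, and repeat.

The results concern the squared loss and identify the possible limits of training. They do not prove convergence from an arbitrary initialization or bound its duration.

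### 1.2 Comparison to Related Works

The metastability theory of heavy-tailed dynamics [1–6] selects minima by width in the limit $\eta\downarrow0$. Its recent extension to state-dependent noise [4] still requires a tail measure of full support at every point, which excludes interpolation.

Selection by dynamical stability was introduced for SGD in [7]. Mean-square stability bounds the Frobenius norm and the trace of the Hessian [8, 9]. It is characterized exactly in [10] and related to the coherence of the samples in [11]. These results need a finite variance. Almost-sure stability is described by a Lyapunov exponent in [12, 13], and the associated spikes are studied in [14]. Our Lemma A.1 is a version of the linearization principle of [13] for unbounded noise. Our main task is to determine the sign of the exponent from the kernel, uniformly in the dimension.

The works [15, 16] go in the opposite direction from ours, deriving heavy tails of the iterates from light-tailed data. The covariance used in Section 3.2 is a standard model of SGD noise [8, 17]. That minimizing the trace becomes a poor recovery principle in deeper diagonal networks was observed in [18].

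The proofs borrow ideas from Anderson localization. The stability argument resembles the fractional moment method [19], and the instability argument is motivated by resonant delocalization [20]. The discarding step is a probabilistic form of Mahler's coefficient inequality [21].

Section 2 sets up the problem, Section 3 states the main results, and Section 4 applies them to generalization. The proofs are in the appendices.

## 2 Notations and Problem Settings

We write $|\cdot|$ for the Euclidean norm and $B_\delta(x)$ for the open ball. For $v\in\mathbb R^n$, let $\|v\|_p=(n^{-1}\sum_j|v_j|^p)^{1/p}$.

**Assumption 1 (Least squares).** $f(x)=\frac1{2n}\sum_{i=1}^n r_i(x)^2$, where $n\ge3$ and the residual map $r:\mathbb R^d\to\mathbb R^n$ is $C^2$.

**Assumption 2 (Noise).** A batch $\mathcal B=(i_1,\dots,i_B)$ consists of $B$ independent uniform indices, and $g_{\mathcal B}=B^{-1}\sum_l r_{i_l}\nabla r_{i_l}$. The batch $\mathcal B'$ either equals $\mathcal B$ or is an independent copy. The multiplier is independent of both, with
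$$\mathbf P(Z>z)=(z_0/z)^\alpha\quad(z\ge z_0),\qquad z_0>0,\quad \alpha\in(1,2).$$
All variables are drawn afresh at each step.

The two choices of $\mathcal B'$ correspond to the two methods in [1]. The threshold $b\in(0,\infty)$ is arbitrary. Unless stated otherwise, **the positive constants $c,C$ depend only on $\alpha,z_0,B$.**

A point $m$ is a *regular minimum* if $r(m)=0$ and the vectors $a_i=\nabla r_i(m)$ are linearly independent. Its Hessian and tangent kernel are
$$H=\frac1n\sum_i a_ia_i^\top,\qquad K=\frac1n\big(\langle a_i,a_j\rangle\big)_{i,j\le n}.$$
They have the same nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Set
$$\kappa=\max_i|a_i|^2,\qquad \varepsilon=\eta\kappa,\qquad \ell=3+\log^+\frac{n}{\eta\lambda_n},\qquad \|H\|_{q,\infty}=\max_j j^{1/q}\lambda_j .$$
Note that $\lambda_1\le\operatorname{tr}H\le\kappa$. The quantity $\|H\|_{q,\infty}$ agrees with the Schatten quasi-norm $(\sum_j\lambda_j^q)^{1/q}$ up to a factor $(1+\log n)^{1/q}$.

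**Definition 2.1.** A regular minimum $m$ is

- *attracting* if, for every $\delta>0$, the probability that $X_t$ converges to a zero of $f$ in $B_\delta(m)$ tends to one as $X_0\to m$;
- *repelling* if there is $\delta>0$ such that the iterates almost surely leave $B_\delta(m)$ whenever $f(X_0)>0$.

Countably many of the latter balls cover all repelling minima. Hence, from any initialization, the iterates almost surely do not converge to a repelling minimum, unless they land exactly on $\{f=0\}$ at a finite time.

**Remark 1 (Finite variance).** If $Z$ is replaced by a variable with finite variance, then $m$ is attracting as soon as $\varepsilon(1+\mathbf EZ^2)\le c$; see Appendix B. This includes plain SGD, where $Z=0$.

## 3 Main Results

### 3.1 Characterization of the Minima Selected by Tail Inflation

Let $Q_t=\eta K(I-\eta K)^t$. In the linearized dynamics, $nQ_t(j,i)$ measures the effect on residual $j$ of a step on sample $i$, after $t$ further steps of gradient descent. For $T\le\infty$, define
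$$S_i(T)=\sum_{t<T}\frac1n\sum_{j}|nQ_t(j,i)|^\alpha,\qquad \bar S(T)=\max_i\sum_{t<T}\Big(\frac1n\sum_{j\ne i}|nQ_t(j,i)|^2\Big)^{\alpha/2}.$$

**Theorem 3.1.** *Consider (1.1) with (TI), and let $m$ be a regular minimum with $\varepsilon\le1/2$.*

*(a) If $\max_iS_i(\infty)\le c/\ell$, then $m$ is attracting.*

*(b) If, for some $T\le\infty$,*
$$\min_iS_i(T)\ge C\log\ell\qquad\text{and}\qquad \ell\,\bar S(T)\le c\,\varepsilon^{-c},$$
*then $m$ is repelling.*

At $\alpha=2$, the sum $S_i(\infty)$ is comparable to $\eta|a_i|^2$, whose average over $i$ is $\eta\operatorname{tr}H$. For $\alpha<2$, many small off-diagonal entries can outweigh the diagonal.

The second condition in (b) asks that the off-diagonal entries be spread over the samples, with a tolerance polynomial in $1/\varepsilon$. We do not know whether it can be removed. It holds automatically in the next theorem.

**Theorem 3.2.** *Consider (1.1) with (TI). Suppose that $K=O\operatorname{diag}(\lambda_1,\dots,\lambda_n)O^\top$ with $O$ Haar orthogonal, and that $\eta\operatorname{tr}H\le c\,\ell^{-C}$. Put*
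$$\mu=\sum_{t\ge0}\ \min_{u\in\mathbb R}\|Q_t-uI\|_F^\alpha .$$
*With probability at least $1-1/n$, the minimum is attracting if $\mu\le c/\ell$, and repelling if $\mu\ge C\log\ell$.*

Conditionally on the spectrum, the Haar hypothesis holds whenever the $a_i$ are i.i.d. centered Gaussian vectors, whatever their covariance.

**Corollary 3.3 (Schatten law).** *In the setting of Theorem 3.2, with probability at least $1-1/n$:*

*(a) the minimum is attracting if $\eta\|H\|_{q,\infty}\le c\,\ell^{-2/(\alpha-1)}$;*

*(b) it is repelling if $\eta\,j^{1/q}\lambda_j\ge C(\log\ell)^{1/(\alpha-1)}$ for some $j$ with $\lambda_j\ge2\lambda_{\lceil n/2\rceil}$.*

For example, let $\lambda_j\asymp j^{-\zeta}$ with $1<\zeta<1/q$. The trace is bounded, and plain SGD is stable for step sizes up to order $1/\log n$ at least. Under (TI), the critical step size is $n^{-(1/q-\zeta)}$ up to logarithms. For the value $\alpha=1.4$ used in [1], the critical decay exponent is $1/q=1.75$.

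### 3.2 Control of the Selection

If $K$ is diagonal, then $S_i(\infty)\le\varepsilon^{\alpha-1}$ by (B.3) below. Tail inflation then has no effect beyond logarithms. This is a real defect, because orthogonal sample gradients are what one expects from memorization.

The cause is that (TI) scales the noise on each sample by that sample's own residual. We scale it by the total residual instead:

$$g=\frac1n\sum_{i=1}^n\big(r_i+Z\,|r|\,\gamma_i\big)\nabla r_i,\qquad\gamma\sim N(0,I_n).\tag{LS}$$

The vector $\gamma$ is independent of $Z$ and is redrawn at each step. This *loss-scaled* gradient costs one full-batch gradient evaluation with perturbed labels. Given $Z$, its covariance is $2Z^2f$ times the Gauss–Newton matrix.

**Theorem 3.4.** *Consider (1.1) with (LS), and let $m$ be any regular minimum.*

*(a) If $\eta\|H\|_{q,\infty}\le c\,\ell^{-2/(\alpha-1)}$, then $m$ is attracting.*

*(b) If $\eta\|H\|_{q,\infty}\ge C$, then $m$ is repelling.*

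Every regular minimum that is not repelling thus satisfies $\lambda_j\le C\eta^{-1}j^{-\alpha/(2\alpha-2)}$ for all $j$. By choosing $\alpha$, the user can impose any polynomial decay faster than $1/j$ on the Hessian spectrum.

## 4 An Application to Generalization

Consider the depth-three diagonal network $x\mapsto\langle\beta,x\rangle$ on $\mathbb R^p$, where $\beta_l=u_lv_lw_l$ and the trained parameters are $u,v,w$. The $n$ inputs are standard Gaussian. The labels are $\langle\beta^*,x_i\rangle$, where $\beta^*$ has a fixed number $k_0\ge1$ of nonzero entries, each equal to $\pm1$. The test error is $|\beta-\beta^*|^2$. Let
$$A_\alpha=\frac3q-1=\frac{\alpha+2}{2(\alpha-1)}>2 .$$

**Theorem 4.1.** *Let $p=\lfloor n^A\rfloor$ with $A>2$, and let $\eta=(\log n)^{-3/(\alpha-1)}$. The following hold with probability tending to one as $n\to\infty$.*

*(a) Under (LS) there is an attracting minimum with zero test error. If $A<A_\alpha$, every global minimum is either repelling or has test error at most $n^{-(A_\alpha-A)/2+o(1)}$.*

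*(b) There is a regular minimum $m_{\rm bad}$ whose test error is at least that of the zero predictor. If $A>A_\alpha$, it is attracting under (LS).*

*(c) If $Z$ is replaced by any fixed variable with finite variance, including $Z=0$, then $m_{\rm bad}$ is attracting under both (TI) and (LS). This holds for every $A>2$ and every step size in $(0,1]$.*

The threshold $A_\alpha$ is therefore sharp. It equals $4.25$ at $\alpha=1.4$ and diverges as $\alpha\downarrow1$.

The proof also shows that $\operatorname{tr}H\to0$ at $m_{\rm bad}$, whereas $\lambda_1\ge c$ at every minimum with test error below $1/4$. Both the trace and the top eigenvalue thus prefer the useless minimum.

## References

1. X. Wang, C.-H. Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss landscape: characterization and control. arXiv:2510.20905.
2. X. Wang, S. Oh, C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. ICLR, 2022.
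3. X. Wang, C.-H. Rhee. Large deviations and metastability analysis for heavy-tailed dynamical systems. arXiv:2307.03479.
4. X. Wang, C.-H. Rhee. First-exit time analysis for truncated heavy-tailed dynamical systems. arXiv:2602.07968.
5. P. Imkeller, I. Pavlyukevich. Metastable behaviour of small noise Lévy-driven diffusions. ESAIM Probab. Stat., 2008.
6. U. Şimşekli, L. Sagun, M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. ICML, 2019.
7. L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. NeurIPS, 2018.
8. L. Wu, M. Wang, W. Su. The alignment property of SGD noise and how it helps select flat minima: a stability analysis. NeurIPS, 2022.
9. L. Wu, W. Su. The implicit regularization of dynamical stability in stochastic gradient descent. ICML, 2023.
10. R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. arXiv:2306.07850.
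11. G. Dexter, B. Ocejo, S. Keerthi, A. Gupta, A. Acharya, R. Khanna. A precise characterization of SGD stability using loss surface geometry. arXiv:2401.12332.
12. L. Ziyin, B. Li, T. Galanti, M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.
13. D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. JMLR, 2025.
14. B. Gess, D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079.
15. M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.
16. L. Hodgkinson, M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. ICML, 2021.
17. T. Mori, L. Ziyin, K. Liu, M. Ueda. Power-law escape rate of SGD. ICML, 2022.
18. L. Ding, D. Drusvyatskiy, M. Fazel, Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. Inf. Inference, 2024.
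19. M. Aizenman, S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. Comm. Math. Phys., 1993.
20. M. Aizenman, S. Warzel. Resonant delocalization for random Schrödinger operators on tree graphs. J. Eur. Math. Soc., 2013.
21. K. Mahler. On some inequalities for polynomials in several variables. J. London Math. Soc., 1962.
22. B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.
23. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.
24. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

---

Appendix A reduces the problem to the linearized dynamics. Appendix B proves the attraction criteria, and Appendix C contains the resonance argument. Appendices D–F prove the remaining results.

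## A Linearization

Let $V=\operatorname{span}\{a_i\}$. For $\theta\in V$ write $\theta(i)=\langle a_i,\theta\rangle$. This identifies $\theta$ with a residual vector in $\mathbb R^n$. The norms $\|\theta\|_p$ refer to that vector, while $|\theta|$ is the norm in $\mathbb R^d$. In particular, $\|\theta\|_2^2=\theta^\top H\theta$.

Put $P=I-\eta H$ and $H_{\mathcal B}=B^{-1}\sum_la_{i_l}a_{i_l}^\top$. The linearization of (TI) is
$$\theta_{t+1}=P\theta_t-\eta(\xi'+Z\xi),\qquad \xi=(H_{\mathcal B}-H)\theta_t,\quad \xi'=(H_{\mathcal B'}-H)\theta_t.\tag{A.1}$$
The corresponding chain for (LS), written in terms of residuals, is
$$\mathsf r_{t+1}=(I-\eta K)\mathsf r_t-\eta Z|\mathsf r_t|K\gamma.\tag{A.2}$$
In both cases $\mathsf r_t$ denotes the linearized residual vector.

**Lemma A.1.** *In the case of (TI), assume $\varepsilon\le1/2$.*

*(a) If some norm satisfies $\mathbf E\|\mathsf r_1\|_*\le\rho\|\mathsf r_0\|_*$ for all $\mathsf r_0$, with $\rho<1$, then $m$ is attracting. This holds for any integrable $Z$.*

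*(b) If for some $t$ we have $\mathbf E\log(|\mathsf r_t|/|\mathsf r_0|)\ge1$ for all $\mathsf r_0\ne0$, then $m$ is repelling.*

*Proof.* Primed constants may depend on everything except the starting point $x$. Let $J$ be the Jacobian of $r$. In both schemes,
$$g(x)=n^{-1}J(x)^\top(\chi_0+Z\chi_1),$$
where $\chi_0,\chi_1$ are random, continuous, positively homogeneous functions of $r(x)$, independent of $Z$.

Suppose $x\to m$ and $r(x)/|r(x)|\to\mathsf r_0$. For fixed noise and fixed $t$, the clipping is eventually inactive, and $r(X_t)/|r(x)|\to\mathsf r_t$. By compactness of the unit sphere, uniform strict bounds on expectations pass from the linearized chain to a small ball around $m$, provided the variables involved are uniformly integrable.

(a) Steps have length at most $b$, so $|r(X_1)|\le C'(1+|Z|)(1+|\gamma|)|r(x)|$ near $m$. Hence $\mathbf E\|r(X_1)\|_*\le\rho'\|r(x)\|_*$ on a small ball, with $\rho'<1$. The expected length of the path up to its exit from that ball is therefore at most $C'|r(x)|$. As $x\to m$, with probability tending to one the path stays in the ball and has arbitrarily small length. On that event its residual tends to zero.

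(b) Take $\delta_0<b/2$ so small that $n^{-1}J(x')J(x)^\top$ is close to $K$ for all $x,x'\in B_{\delta_0}(m)$. We claim that, for $x$ in this ball with $r(x)\neq0$,
$$\mathbf P\big(X_1\in B_{\delta_0}(m),\ |r(X_1)|\le u|r(x)|\big)\le C'u.\tag{A.3}$$

Given $\chi_0,\chi_1$, the values of $Z$ for which $X_1\in B_{\delta_0}(m)$ form an interval on which the step is not clipped. On this interval, the component of $r(X_1)$ along $\chi_1$ decreases in $Z$ at rate at least $\eta\lambda_n|\chi_1|/2$. So the event in (A.3) confines $Z$ to an interval of length $C'u|r(x)|/|\chi_1|$.

For (LS) this proves (A.3), because $Z$ has bounded density and $\mathbf E|\gamma|^{-1}<\infty$. For (TI), the matrix $I-\eta H_{\mathcal B'}$ is invertible. For small $u$, the event therefore also forces $Z|\chi_1|\ge c'|r(x)|$. The density of $Z$ at $z$ is at most $\alpha/z$, and (A.3) follows again.

Let $W=M$ if the iterates leave $B_{\delta_0}(m)$ within $t$ steps, and let $W=M\wedge\log(|r(X_t)|/|r(x)|)$ otherwise. By (A.3), $W$ has uniformly bounded second moment. Taking $M$ large and then $\delta$ small gives $\mathbf EW\ge1/4$ on $B_\delta(m)\cap\{f>0\}$. By the strong law for martingales, staying in $B_\delta(m)$ forever would force $|r(X_{kt})|\to\infty$ as $k\to\infty$. This is impossible. ∎

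## B Moment Estimates and the Attraction Criteria

In this appendix $\eta\lambda_1\le1$. Call $N$ an *$\alpha$-seminorm* if $N(x)^\alpha=\sum_\iota|L_\iota x|^\alpha$ for linear maps $L_\iota$ into Euclidean spaces. The gradient of $|x|^\alpha$ is $(\alpha-1)$-Hölder. Hence, as in [22],
$$\mathbf E\,N(x+y)^\alpha\le N(x)^\alpha+C\,\mathbf E\,N(y)^\alpha\qquad\text{whenever }\mathbf Ey=0.\tag{B.1}$$
For every seminorm, Jensen's inequality gives
$$\mathbf E\,N(\xi)^\alpha=\mathbf E\,N(\xi')^\alpha\le\frac{2^\alpha}n\sum_j|\theta(j)|^\alpha N(a_j)^\alpha.\tag{B.2}$$
Since $Z$ is independent of $\xi$, truncating $Z$ leaves $Z\xi$ centered. Also, $\mathbf E[Z^\alpha;Z\le z]=\alpha z_0^\alpha\log(z/z_0)$.

We record some facts about $Q_t$. We have $nQ_t(j,i)=\eta\langle a_j,P^ta_i\rangle$ and $\sum_tQ_t=I$. Moreover, $0\le nQ_t(i,i)\le\varepsilon$ and $\|Q_t\|_{\rm op}\le\min(\eta\lambda_1,1/t)$. Consequently,
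$$\sum_t\frac1n|nQ_t(i,i)|^\alpha\le\varepsilon^{\alpha-1},\qquad \sum_t\|Q_t\|_{\rm op}^\alpha\le C(\eta\lambda_1)^{\alpha-1}.\tag{B.3}$$
For $T_0=\lceil\ell/(\eta\lambda_n)\rceil$,
$$\log T_0\le C\ell,\qquad\sum_{t\ge T_0}(1-\eta\lambda_n)^t\le1.\tag{B.4}$$

Finally, suppose $h=\eta\|H\|_{q,\infty}\le1$. For $t\ge1$,
$$\|Q_t\|_F^2\le\sum_j\min(hj^{-1/q},1/t)^2\le C(ht)^q/t^2,$$
so $\|Q_t\|_F^\alpha\le Ch^{\alpha-1}/t$. For $t=0$ and $t\ge T_0$, use instead $\|Q_t\|_F\le Ch(1-\eta\lambda_n)^t$. Summing gives
$$\sum_t\|Q_t\|_F^\alpha\le C\ell\,h^{\alpha-1}.\tag{B.5}$$

**Proof of Theorem 3.1(a).** Let $\|\theta\|_*^\alpha=\eta^\alpha\sum_{t\ge0}\|P^t\theta\|_\alpha^\alpha$. Then $\|a_i\|_*^\alpha=S_i(\infty)$; write $S$ for the maximum over $i$.

Suppose $\|\theta\|_*=1$ and put $D=\eta^\alpha\|\theta\|_\alpha^\alpha$. Then $\|P\theta\|_*^\alpha=1-D$, and (B.2) gives $\mathbf E\|\eta\xi\|_*^\alpha\le CSD$. Since $\|P^t\theta\|_\alpha\le\sqrt n(1-\eta\lambda_n)^t\|\theta\|_\alpha$, we also have $D\ge\eta\lambda_n/n$.

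Split $Z$ at $z_0D^{-1/\alpha}$. Apply (B.1) to the lower part and the triangle inequality to the upper part. This yields
$$\mathbf E\|\theta_1\|_*\le(1-D+C\ell SD)^{1/\alpha}+CD^{1-1/\alpha}(SD)^{1/\alpha}\le1-D/4$$
when $S\le c/\ell$. Lemma A.1(a) applies. ∎

**Proof of Theorem 3.4(a).** Repeat this argument for (A.2), with $\|\mathsf r\|_*^\alpha=\sum_t|(I-\eta K)^t\mathsf r|^\alpha$ and $D=|\mathsf r|^\alpha\ge\eta\lambda_n$. The role of $S$ is played by $\sum_t\|Q_t\|_F^\alpha$, which bounds $\mathbf E\|\eta K\gamma\|_*^\alpha$. By (B.5), the hypothesis makes it at most $c/\ell$. ∎

**Proof of Remark 1.** In either scheme, expanding the square in the linearized step gives
$$\mathbf E|\theta_1|^2\le|\theta|^2-\eta\big(2-C\varepsilon(1+\mathbf EZ^2)\big)\theta^\top H\theta.$$
Lemma A.1(a) applies with the norm $|\theta|$. ∎

## C Proof of Theorem 3.1(b)

By (B.4), replacing $T$ with $T\wedge T_0$ lowers each $S_i(T)$ by at most one. We may thus assume $\log T\le C\ell$. Write $S_*=\min_iS_i(T)\ge2$ and $\bar S=\bar S(T)$. By (B.3), $\bar S\ge1$ and $\max_iS_i(T)\le2\bar S$.

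Put $\nu=\frac q2\min(q,2-\alpha)$, so that $\nu\le\alpha-1$. The second hypothesis gives
$$(\ell\bar S)^4\varepsilon^\nu\le c,\tag{C.1}$$
where $c$ can be made as small as we wish.

### C.1 A Bessel-type inequality

Let $\mathbb X$ be the space of arrays $x=(x_t)_{0\le t<T}$ with $x_t\in\mathbb R^n$, normed by $\|x\|^\alpha=\eta^\alpha\sum_t\|x_t\|_\alpha^\alpha$. For $0\le s\le T$, define $R_s:V\to\mathbb X$ by
$$(R_s\theta)_t=\mathbf 1\{t\ge s\}\,P^{t-s}\theta .$$
This array records the residuals of gradient descent started from $\theta$ at time $s$. In particular, $\|R_0a_i\|^\alpha=S_i(T)$ and $R_T=0$.

**Lemma C.1.** *Let $\psi$ be a linear functional of norm one on $\mathbb X$. Define*
$$\pi_s(j)=\psi(R_sa_j),\qquad \|x\|_\pi^\alpha=\eta^\alpha\sum_{t<T}\frac1n\sum_j|x_t(j)\pi_{t+1}(j)|^\alpha .$$
*Then, for all $s,i$ and all $2\le p<\infty$,*
$$\|\pi_s\|_p\le C\bar S^{1/\alpha}\varepsilon^{q/p},\qquad\|R_sa_i\|_\pi^\alpha\le C\bar S^2\varepsilon^\nu .$$

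*Proof.* Clearly $\|\pi_s\|_\infty\le(2\bar S)^{1/\alpha}$. For $\|v\|_2\le1$, put $\theta=n^{-1}\sum_jv_ja_j$. The residual vector of $\eta P^t\theta$ is $Q_tv$. By (B.3),
$$\frac1n\sum_jv_j\pi_s(j)=\psi(R_s\theta)\le\Big(\sum_t\|Q_t\|_{\rm op}^\alpha\Big)^{1/\alpha}\le C\varepsilon^{q/2}.$$
Thus $\|\pi_s\|_2\le C\varepsilon^{q/2}$, and interpolation gives the first bound.

In $\|R_sa_i\|_\pi^\alpha$, the terms with $j=i$ contribute at most $2\bar S\varepsilon^{\alpha-1}$, by (B.3). By Hölder's inequality, the other terms contribute at most
$$\bar S\max_t\|\pi_t\|^\alpha_{2\alpha/(2-\alpha)}\le C\bar S^2\varepsilon^{q(2-\alpha)/2}.\qquad∎$$

### C.2 Good batches

Define the compact set
$$\mathcal A=\Big\{\theta=\sum_jc_ja_j:\ \sum_j|c_j|\le17B,\ \ \|R_0\theta\|\ge\tfrac12S_*^{1/\alpha}\Big\}\subset V\setminus\{0\}.$$
Given $\theta\neq0$, call an index $i$ *large* if $|\theta(i)|\ge\|\theta\|_\alpha/2$. The large indices carry at least half of $\|\theta\|_\alpha^\alpha$ and at least half of $\|\theta\|_2^2$. Call the batch $\mathcal B$ *good* if $i_1$ is large and $B\xi/\theta(i_1)\in\mathcal A$.

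**Lemma C.2.** *Conditionally on any large value of $i_1$, the batch is good with probability at least $1/2$.*

*Proof.* Let $i_1=i$. Write $B\xi=\theta(i)a_i+v$, where
$$v=\sum_{l\ge2}\theta(i_l)a_{i_l}-\frac Bn\sum_j\theta(j)a_j .$$
The sum of the absolute coefficients of $v$ has mean at most $2B\|\theta\|_1\le4B|\theta(i)|$.

Choose $\psi$ of norm one with $\psi(R_0a_i)=\|R_0a_i\|$. The exponent conjugate to $\alpha$ is $2/q$. By Lemma C.1 and (C.1),
$$\mathbf E|\psi(R_0v)|\le2B\|\theta\|_\alpha\|\pi_0\|_{2/q}\le|\theta(i)|/8 .$$
By Markov's inequality, with probability at least $1/2$ the coefficient sum is at most $16B|\theta(i)|$ and $|\psi(R_0v)|\le|\theta(i)|/2$. On this event $a_i+v/\theta(i)\in\mathcal A$. ∎

Let $p(\theta)$ be the probability of a good batch. Since $\theta(i)^2\le\kappa|\theta|^2$, Lemma C.2 gives
$$p(\theta)\ge\frac1{2n},\qquad\|\theta\|_2^2\le4\kappa|\theta|^2p(\theta).\tag{C.2}$$

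### C.3 A resonance is likely

Start (A.1) at $\theta_0\in\mathcal A$. Define
$$\Gamma_t=\eta^\alpha\sum_{s<t}\|\theta_s\|_\alpha^\alpha,\qquad N_t=R_0\theta_0+\sum_{s=1}^tR_s(\theta_s-P\theta_{s-1}).$$
The array $N_t$ consists of the actual residuals before time $t$, followed by $R_t\theta_t$. It is a martingale, and
$$\|N_t\|^\alpha=\Gamma_t+\|R_t\theta_t\|^\alpha.\tag{C.3}$$
Choose $\psi$ of norm one with $\psi(N_0)=\|N_0\|$, and let $Y_t=\psi(N_t)$.

Let $\Gamma^*=C_1\log\ell$, with $C_1\ge1$ chosen below. We take the constant $C$ in the theorem so large that $S_*\ge16(\Gamma^*+1)$. Let $\sigma$ be the first time at which one of the following occurs:
$$\text{(i) }\Gamma_t\ge\Gamma^*,\qquad\text{(ii) }Y_t\le Y_0/2,\qquad\text{(iii) }\eta\sqrt\kappa\,|\theta_t|>1 .$$
By (C.1), $17B\varepsilon\le1$, so $\sigma\ge1$. For $t<\sigma$, (C.3) gives $\|R_t\theta_t\|^\alpha\ge S_*/16-\Gamma^*\ge1$. Since $R_T=0$ and $\|R_t\theta\|^\alpha\le T(\eta\sqrt\kappa|\theta|)^\alpha$, we obtain
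$$\sigma\le T,\qquad\Gamma_\sigma\le\Gamma^*+1,\qquad T^{-1}\le\eta\sqrt\kappa\,|\theta_t|\le1\quad(t<\sigma).\tag{C.4}$$

Put $L=\max(z_0,e^{10})$. The step taken from a time $t<\sigma$ is a *resonance* if its batch is good and
$$Z\ge z_t:=\frac{LB}{\eta|\theta_t(i_1)|}.$$
By (C.4), this threshold is at least $L$, so it lies in the support of $Z$.

**Lemma C.3.** *Given $\delta>0$, the constants can be chosen so that, for every $\theta_0\in\mathcal A$, the probability that no resonance occurs is at most $\delta/\ell$.*

*Proof.* By Lemma C.2, the conditional probability of a resonance at time $t<\sigma$ is at least $c_1(\Gamma_{t+1}-\Gamma_t)$, where $c_1=\frac14(z_0/LB)^\alpha$. Hence $e^{c_1\Gamma_{t\wedge\sigma}}$, multiplied by the indicator that no resonance has yet occurred, is a supermartingale. The probability of reaching (i) without a resonance is thus at most $e^{-c_1\Gamma^*}$. For large $C_1$, this is at most $\delta/(2\ell)$.

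To bound the probabilities of (ii) and (iii), replace $Z$ by $Z\mathbf 1\{Z\le z_0T/\varepsilon\}$. This changes the first $T$ steps with probability at most $\varepsilon$. The truncated multiplier has $\alpha$-th moment at most $C\ell$.

Since $P$ is a contraction, (B.1), (B.2) and (C.4) give $\mathbf E|\theta_\sigma|^\alpha\le C\ell\,\Gamma^*\kappa^{\alpha/2}$. So (iii) holds at $\sigma$ with probability at most $C\ell\,\Gamma^*\varepsilon^\alpha$.

For (ii), apply (B.1) and (B.2) twice. Applied to the scalar martingale $Y$, they give
$$\mathbf E|Y_\sigma-Y_0|^\alpha\le C\ell\,\eta^\alpha\,\mathbf E\sum_{t<\sigma}\frac1n\sum_j|\theta_t(j)\pi_{t+1}(j)|^\alpha\le C\ell\,\mathbf E\|N_\sigma\|_\pi^\alpha .$$
Applied to $N$ in the $\alpha$-seminorm $\|\cdot\|_\pi$, together with Lemma C.1, they give
$$\mathbf E\|N_\sigma\|_\pi^\alpha\le C(1+\ell\,\mathbf E\Gamma_\sigma)\max_{s,j}\|R_sa_j\|_\pi^\alpha\le C\ell\,\Gamma^*\bar S^2\varepsilon^\nu .$$
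As $Y_0\ge2$, event (ii) has probability at most $C\ell^2\Gamma^*\bar S^2\varepsilon^\nu$. By (C.1), the truncation error and the bounds for (ii) and (iii) sum to at most $\delta/(2\ell)$. ∎

### C.4 Chaining the resonances

We need three estimates for a single step of (A.1). Write $\theta_1=v-Z\eta\xi$, where $v=(I-\eta H_{\mathcal B'})\theta$ satisfies $|v|\ge|\theta|/2$. Let $\Phi_t(\theta)=\mathbf E\log|\theta_t|$ for the chain started at $\theta\ne0$.

**Lemma C.4.** *For every $z\ge z_0$, conditionally on the batches,*
$$\mathbf P\big(|\theta_1|\le u|\theta|\ \big|\ Z\ge z\big)\le Cu,\tag{C.5}$$
$$\mathbf E\big[\Phi_t(\theta_1)\ \big|\ Z\ge z\big]\ge\Phi_t(e^{-4}z\eta\xi)\qquad\text{if }\xi\ne0.\tag{C.6}$$
*Unconditionally,*
$$\mathbf E\log^+(|\theta|/|\theta_1|)\le C\,p(\theta).\tag{C.7}$$

*Proof.* Given $Z\ge z$, both $\log Z$ and $Z/z$ have densities bounded by $\alpha<2$. For $u\le1/4$, the event in (C.5) confines $\log Z$ to an interval of length $Cu$. This proves (C.5), and shows that $\Phi_t$ is finite.

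For vectors $x$ and $w\ne0$, project onto $w$ and use $\int_{-1}^1\log|y|\,dy=-2$. This gives
$$\mathbf E[\log|x-Zw|\mid Z\ge z]\ge\log|zw|-4.$$
Apply this with $x=\Theta v$ and $w=\eta\Theta\xi$, where $\Theta$ is the independent product of the next $t$ transition matrices. Averaging over $\Theta$ proves (C.6).

Finally, taking the inner product with $\theta$ shows that $|\theta_1|\ge(1-U)|\theta|$, where
$$U=\eta\,\theta^\top(H_{\mathcal B'}+ZH_{\mathcal B})\theta/|\theta|^2.$$
On $\{U\le1/2\}$, the logarithm in (C.7) is at most $2U$. Given the batches, $\{U>1/2\}$ is an upper tail event for $Z$. By (C.5), the conditional mean of the logarithm on that event is at most $C$. The left side of (C.7) is therefore at most $C\,\mathbf EU\le C\eta\|\theta\|_2^2/|\theta|^2$. Now use (C.2). ∎

**Proof of Theorem 3.1(b).** We construct a process $\tilde\theta_t$ that follows (A.1), except at certain steps called *cuts*. At each step, a threshold $z\in[z_0,\infty]$ is chosen from the past and the current batches. If $Z\ge z$, we cut, and the next state is $e^{-4}z\eta\xi$.

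By (C.6), $\Phi_{t-s}(\tilde\theta_s)$ is a supermartingale in $s\le t$. Hence
$$\Phi_t(\theta_0)\ge\mathbf E\log|\tilde\theta_t|.\tag{C.8}$$

The cuts divide time into cycles. Each cycle starts at $\rho\vartheta$ with $\vartheta\in\mathcal A$ and $\rho\ne0$, and ends at a state $\rho'\vartheta'$ of the same form. Its *gain* is $\log|\rho'/\rho|$. By homogeneity, it suffices to describe a cycle with $\rho=1$.

*Phase 1.* Run the chain until $\sigma$, and cut at the first resonance. Such a cut ends the cycle with $\vartheta'=B\xi/\theta(i_1)$ and $|\rho'|=e^{-4}L$. The gain is at least $6$.

*Phase 2.* If no resonance occurred, continue until the first good batch. Cut there with the threshold equal to the lower endpoint of the support of $Z$. Again $\vartheta'=B\xi/\theta(i_1)\in\mathcal A$. Since $|\theta(i_1)|\ge\frac12\sqrt{\lambda_n/n}\,|\theta|$, the gain is at least
$$\log(\eta\sqrt\kappa\,|\theta|)-C\ell,$$
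where $\theta$ is the state just before the cut.

We bound the loss when Phase 2 is needed.

- At time $\sigma-1$, we have $\log(\eta\sqrt\kappa|\theta|)\ge-\log T$ by (C.4).
- By (C.5), the largest one-step decrease of $\log|\theta_t|$ in $T$ steps exceeds $u$ with probability at most $CTe^{-u}$. Its excess over $\log(CT)$ therefore has mean at most one.
- The sum of $p(\tilde\theta_t)$ over Phase 2 has conditional mean one. By (C.7), the expected decrease of $\log|\tilde\theta_t|$ while waiting for the cut is at most $C$.

If $p_0$ is the probability that Phase 2 is needed, the expected gain is thus at least
$$6(1-p_0)-C\ell p_0-1,$$
where $C$ does not depend on $C_1$. By Lemma C.3, we can arrange that this is at least one.

Now let $|\theta_0|=1$ be arbitrary, and begin with Phase 2 in order to reach a multiple of $\mathcal A$. Primed constants below do not depend on $t$ or $\theta_0$.

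By (C.2) and (C.4), the conditional mean time to the next cut is always at most $T+2n$. The increments of $\log|\tilde\theta_t|$ have conditional absolute mean at most $C'$. For ordinary steps this follows from (C.5) and $\mathbf EZ<\infty$. At cuts, the ratio of successive norms lies between two positive constants.

Let $\tau$ be the first cut at or after time $t$, and let $k$ be the number of full cycles completed by $\tau$. Optional stopping gives
$$t\le(T+2n)(\mathbf Ek+1),\qquad \mathbf E\log|\tilde\theta_t|\ge\mathbf E\log|\tilde\theta_\tau|-C'\ge\mathbf Ek-C''.$$
By (C.8), $\Phi_t(\theta_0)\to\infty$ uniformly over unit vectors $\theta_0$. Lemma A.1(b) finishes the proof. ∎

## D Proofs of Theorem 3.2 and Corollary 3.3

**Proof of Theorem 3.2.** Let $D_t=\min_u\|Q_t-uI\|_F$ and $\mu(T)=\sum_{t<T}D_t^\alpha$. These depend only on the spectrum. Let $v_{t,i}$ be the $i$-th column of $Q_t$ with its diagonal entry set to zero.

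Subtracting a multiple of $I$ does not change $v_{t,i}$. So we may write
$$|v_{t,i}|^2=|\phi o|^2-\langle o,\phi o\rangle^2,$$
where $o$ is uniform on the sphere and $\phi$ is diagonal and traceless, with $\|\phi\|_F=D_t$. The second and fourth moments of $o$ give
$$\mathbf E|v_{t,i}|^2=\frac{D_t^2}{n+2},\qquad\mathbf E|v_{t,i}|^4\le\frac{3D_t^4}{n^2}.$$
Given its length, $v_{t,i}$ is uniform on a sphere in $e_i^\perp$. By Hölder's inequality, $\mathbf E\|nv_{t,i}\|_p^\alpha\asymp D_t^\alpha$ for $p\in\{\alpha,2\}$.

Fix $T$ and put
$$F_{i,p}(O)=\Big(\sum_{t<T}\|nv_{t,i}\|_p^\alpha\Big)^{1/\alpha}.$$
By (B.3), this function is Lipschitz in the Frobenius norm, with constant $C\sqrt n(\eta\lambda_1)^{q/2}$.

We may take $O\in SO(n)$, because changing the sign of a column does not change $K$. On $SO(n)$, an $M$-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-cnu^2/M^2}$ [23, Chapter 5]. Thus, with probability at least $1-1/(2n)$, for all $i$ and both values of $p$,
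$$c\,\mu(T)^{1/\alpha}-\Delta\le F_{i,p}\le C\mu(T)^{1/\alpha}+\Delta,\qquad\Delta=C(\eta\lambda_1)^{q/2}\sqrt{\log n}.\tag{D.1}$$
With probability at least $1-1/(2n)$, we also have $n\max_{i,j}O_{ij}^2\le C\log n$, and hence $\varepsilon\le C\eta\operatorname{tr}H\log n$. By the hypothesis, we may take $\Delta$ and $\varepsilon$ smaller than any prescribed power of $c/\ell$.

By definition and (B.3),
$$F_{i,\alpha}^\alpha\le S_i(T)\le F_{i,\alpha}^\alpha+\varepsilon^{\alpha-1},\qquad\bar S(T)=\max_iF_{i,2}^\alpha.$$

If $\mu\le c/\ell$, take $T=\infty$ and apply Theorem 3.1(a).

If $\mu\ge C\log\ell$, take the least $T$ with $\mu(T)\ge\frac C2\log\ell$. Since $D_t\le\eta\operatorname{tr}H\le1$, the overshoot is at most one. Then (D.1) gives the required lower bound on every $S_i(T)$, and also $\bar S(T)=O(\log\ell)$. Theorem 3.1(b) applies. ∎

**Proof of Corollary 3.3.** Part (a) follows from (B.5).

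For (b), the top $j$ eigenvalues lie in the intervals $[2^l\lambda_j,2^{l+1}\lambda_j)$, $l\ge0$. One of these intervals contains $N\ge c\,2^{-lq}j$ eigenvalues. Write it as $[\lambda,2\lambda)$. Since $\lambda\ge2\lambda_{\lceil n/2\rceil}$, we can pair these $N$ eigenvalues with distinct eigenvalues in $[0,\lambda/2]$.

For $t+1\le1/(4\eta\lambda)$, the function $x\mapsto\eta x(1-\eta x)^t$ has slope at least $\eta/4$ on $[0,2\lambda]$. The pairs therefore give $D_t\ge c\sqrt N\,\eta\lambda$ for these $t$. Summing over $t$ and using $q\alpha/2=\alpha-1$, we get
$$\mu\ge cN^{\alpha/2}(\eta\lambda)^{\alpha-1}\ge c\,(\eta j^{1/q}\lambda_j)^{\alpha-1}.$$
Now apply Theorem 3.2. ∎

## E Proof of Theorem 3.4(b)

Choose $j$ with $h:=\eta j^{1/q}\lambda_j\ge C$. Let $\Pi$ project onto the top $j$ eigenvectors of $K$, and put $y_t=K^{-1}\Pi\mathsf r_t$. By (A.2),
$$y_{t+1}=y_t-\eta\Pi\mathsf r_t-\eta Z|\mathsf r_t|\,\Pi\gamma .$$
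Shifting a centered Gaussian vector stochastically increases its norm. Hence $\mathbf E\log|y_1|\ge\log(\eta|\mathsf r_0|)-C$.

For $t\ge1$, condition on the past and put $\rho=\eta|\mathsf r_t|/|y_t|\ge\eta\lambda_j$. Then $|y_{t+1}|/|y_t|$ has the law of $|v+\rho Z\gamma'|$, where $|v|\ge1-\rho$ and $\gamma'\sim N(0,I_j)$. Fix a sufficiently large constant $C_2$.

*Case $\rho\sqrt j\ge C_2$.* The same comparison gives
$$\mathbf E\log|v+\rho Z\gamma'|\ge\log(\rho\sqrt j)-C\ge1.$$

*Case $\rho\sqrt j<C_2$.* Here $j^{1/q-1/2}>h/C_2$. For $h$ large, this implies $j\ge8$ and $\rho\le1/2$. We use the inequality
$$\mathbf E|v+\tau\gamma'|^{-2}\le\big(|v|^2+(j-4)\tau^2\big)^{-1}.$$
To prove it, recall that $|v/\tau+\gamma'|^2$ is chi-squared with $j+2M$ degrees of freedom, where $M$ is Poisson with mean $|v|^2/(2\tau^2)$. Its inverse has mean $\mathbf E(j-2+2M)^{-1}$, and
$$(j-4+2\mathbf EM)\,\mathbf E\frac1{j-2+2M}\le\mathbf E\frac{j-4}{j-4+2M}+\mathbf E\frac{2M}{j-4+2M}=1 .$$
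Jensen's inequality, applied conditionally on $Z$, now gives
$$\mathbf E\log|v+\rho Z\gamma'|\ge\log(1-\rho)+\tfrac12\mathbf E\log\big(1+\tfrac12j\rho^2Z^2\big)\ge-2\rho+c(\rho\sqrt j)^\alpha .$$
The last step restricts to the event $Z\ge1/(\rho\sqrt j)$. Since $(\rho\sqrt j)^\alpha=\rho(\rho j^{1/q})^{\alpha-1}\ge\rho h^{\alpha-1}$, the right side is at least $\rho$ for $h$ large.

In both cases, $\log|y_t|$ has drift at least $\min(1,\eta\lambda_j)$. As $|\mathsf r_t|\ge\lambda_j|y_t|$, Lemma A.1(b) applies. ∎

## F Proof of Theorem 4.1

Here the constants may also depend on $A$ and $k_0$. Let $\mathsf X$ be the $n\times p$ design matrix, with columns $\mathsf x_l$. At a global minimum,
$$K=\frac1n\sum_l\omega_l\,\mathsf x_l\mathsf x_l^\top,\qquad\omega_l=u_l^2v_l^2+v_l^2w_l^2+w_l^2u_l^2\ge3|\beta_l|^{4/3}.\tag{F.1}$$

Let $\mathsf X_0$ consist of the columns outside the support of $\beta^*$, and put $s=\lfloor cn/\log n\rfloor$. We use two standard facts about Gaussian matrices [24, Chapter 9]. With probability tending to one, all eigenvalues of $\mathsf X_0\mathsf X_0^\top$ are of order $p$, and
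$$\tfrac12n|z|^2\le|\mathsf Xz|^2\le\tfrac32n|z|^2\qquad\text{for all }9s\text{-sparse }z.\tag{F.2}$$
Splitting an arbitrary $z$ into blocks of $s$ coordinates, in decreasing order of magnitude, gives
$$|\mathsf Xz|\le C\sqrt n\,\big(|z|+\|z\|_{\ell_1}/\sqrt s\big),\tag{F.3}$$
where $\|\cdot\|_{\ell_r}$ denotes the unnormalized norm.

**An attracting minimum with zero error.** On the support of $\beta^*$, take $(u_l,v_l,w_l)=(\beta^*_l,1,1)$. Elsewhere take $(0,\tau,\tau)$, with $\tau^4=n^{1-1/q}/p$.

Then $K$ is a bounded matrix of rank $k_0$, plus a matrix whose eigenvalues are of order $n^{-1/q}$. So the minimum is regular, $\|H\|_{q,\infty}=O(1)$, and $\ell=O(\log n)$. Theorem 3.4(a) applies.

**The minima that are not repelling.** Almost surely, every global minimum with $\beta\ne\beta^*$ has at least $n$ nonzero coefficients. Indeed, any $n$ columns are linearly independent, and fewer than $n$ columns span the label vector only if they include the support of $\beta^*$. By (F.1), such a minimum is regular.

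Suppose it is not repelling. Theorem 3.4(b) gives
$$\sum_{j>s}\lambda_j\le C\eta^{-1}s^{1-1/q}.$$
Let $\Pi$ project onto the top $s$ eigenvectors of $K$, and let $E=\{l:|\Pi\mathsf x_l|^2>n/4\}$. For any $8s$ columns, (F.2) bounds the sum of $|\Pi\mathsf x_l|^2$ by $\frac32sn$. Hence $|E|<8s$.

For $l\notin E$, we have $|(I-\Pi)\mathsf x_l|^2\ge n/4$. With $z=\beta\mathbf 1_{E^c}$, (F.1) therefore yields
$$\|z\|_{\ell_{4/3}}^{4/3}\le C\operatorname{tr}\big((I-\Pi)K\big)\le C\eta^{-1}s^{1-1/q}.$$
The vector $\beta\mathbf 1_E-\beta^*$ is $9s$-sparse, and interpolation of the labels gives $\mathsf X(\beta\mathbf 1_E-\beta^*)=-\mathsf Xz$. By (F.2), (F.3) and Hölder's inequality,
$$|\beta-\beta^*|\le C\Big(1+\frac{p^{1/4}}{\sqrt s}\Big)\|z\|_{\ell_{4/3}}\le n^{(A+1-3/q)/4+o(1)}.$$
This proves (a).

**The bad minimum.** Set all parameters on the support of $\beta^*$ to zero. On the other coordinates, let $\beta$ be the least-norm solution of $\mathsf X_0\beta=\mathsf X\beta^*$. The test error is then at least $|\beta^*|^2$.

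We have $|\beta|\le C\sqrt{n/p}$ with high probability. The direction of $\beta$ is uniform, because the labels are independent of $\mathsf X_0$. Hence, with high probability,
$$\max_l|\beta_l|\le\tau^3:=C\sqrt{n\log n}/p.$$
On these coordinates take $(u_l,v_l,w_l)=(\beta_l/\tau^2,\tau,\tau)$, so that $\tau^4\le\omega_l\le3\tau^4$. Then
$$\lambda_j\asymp\tau^4p/n=n^{-(1+A)/3+o(1)}\quad\text{for all }j,\qquad\kappa\le C\tau^4p=n^{(2-A)/3+o(1)}.$$

It follows that $\ell=O(\log n)$ and $\|H\|_{q,\infty}=n^{(A_\alpha-A)/3+o(1)}$. Theorem 3.4(a) gives (b). Since $\kappa\to0$, Remark 1 gives (c), and $\operatorname{tr}H\to0$ as well.

Finally, test error below $1/4$ forces $|\beta_l|\ge1/2$ on the support of $\beta^*$. By (F.1), such a minimum has $\lambda_1\ge c$. ∎
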